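# Khintchine Unimodality and the Uniqueness of Impartial Trimmed Means for Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a distribution on a separable Hilbert space which is unimodal in the sense of Khintchine and is not uniform on any segment aligned with its mode. We prove that it has exactly one impartial trimmed mean at every trimming level. No symmetry, density or moment is assumed. The trimmed mean is also the only fixed point of the concentration step, so that iteration from any initial curve gives a consistent and qualitatively robust estimate. The condition is sharp in two senses. It is necessary if the fixed point is to remain unique after conditioning on cones and adding mass at the mode. Moreover, for each larger index of unimodality, uniqueness can fail at any prescribed level. The proof rests on a concavity property along hyperbolic geodesics, and it also applies to Tukey's biweight and some other redescending M-functionals of location.

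*Key words and phrases.* Impartial trimming, uniqueness, unimodality, functional data, concentration steps, robustness.

## 1. Introduction

Curves such as electricity loads or audience ratings are seldom spread symmetrically around a central curve. Their departures from the usual pattern have many shapes, and often a preferred sign. Impartial trimming, due to Gordaliza [11], suits data of this kind. It discards the fraction $\alpha$ of the distribution whose removal leaves the smallest variance, and averages the rest.

Cuesta-Albertos and Fraiman [6] took this procedure to $L^2[0,1]$. They showed that a trimmed mean always exists, and that its sample version is consistent and qualitatively robust whenever the population trimmed mean is unique. They left open the problem of finding sharp conditions for this uniqueness, also in finite dimension.

On the real line, a smooth, positive, unimodal density is enough, whether or not it is symmetric [11]. The results that we know in higher dimensions are of another kind. They cover elliptical unimodal densities [10], and distributions for which the balls around one point carry more mass than all their translates [6, Theorem 4.3]. The latter is an inequality of Anderson's type [1], and it holds for processes with independent, symmetric, strictly unimodal scores [6, Theorem 4.4]. In these cases the trimmed mean is a center known in advance, and it does not depend on $\alpha$.

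The picture is similar for related functionals. Uniqueness is derived from symmetry [17] or from convexity of the loss [13], or else it is taken as a hypothesis [4]. Symmetry alone does not suffice [9], and neither does a symmetric planar density which decreases along rays [6, Example 4.2].

We show that the one dimensional theorem extends to every dimension, finite or not, if unimodality is understood through Khintchine's representation
$$X=m_0+UZ .$$
Here $U$ is uniform on $(0,1)$ and $Z$ is an *arbitrary* process independent of $U$. Only flat pieces have to be excluded, as on the line. Thus the departures from the modal curve $m_0$ may have any distribution of shapes, provided that, for each shape, small amplitudes are more likely than large ones. The trimmed mean now moves with $\alpha$, and the criterion that defines it is in general not convex.

The proof uses the Poincaré metric of the ball which is centered at the mode and has the trimming radius. A dual form of the criterion turns out to be concave along the geodesics of this metric, when they are run at a suitable speed. Geodesic convexity is a known tool for M-functionals of scatter and for the Cauchy likelihood [2]. There it holds for each observation. Here it appears only after averaging over $U$.

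Two limits of the result should be stated. First, Khintchine unimodality concentrates much mass near the mode, and nondegenerate Gaussian laws in dimension two or more do not have it. Our main theorem therefore complements the symmetric theory, and the two are combined in Theorem 3.5. Second, we do not characterize the individual distributions with a unique trimmed mean. The sense in which our condition is necessary is that of Theorem 4.1.

Section 2 introduces the concentration step and its fixed points. Section 3 contains the uniqueness theorem, the smoothing theorem behind it, and extensions to noisy curves. Section 4 deals with sharpness, and shows in addition that symmetry cannot be deleted from [6, Theorem 4.4]. Section 5 draws the computational consequences. The longer proofs are collected in the Appendix.

## 2. Definitions and first properties

Let $H$ be a real separable Hilbert space, $P$ a Borel probability on $H$, $\alpha\in(0,1)$ and $\gamma=1-\alpha$. Open and closed balls are denoted by $B(m,r)$ and $\overline B(m,r)$, and $P_n\to P$ means weak convergence. As in [6], the penalty is quadratic.

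A *trim* is a measurable function $\tau:H\to[0,1]$ with $\int\tau\,dP=\gamma$. Put
$$D_\alpha(m,P)=\min_\tau\int\|x-m\|^2\tau(x)\,dP(x),\qquad r_\alpha(m)=\inf\{r>0:P[B(m,r)]\ge\gamma\}.$$
The *optimal trims for $m$* are those which lie, $P$-a.e., between the indicators of $B(m,r_\alpha(m))$ and $\overline B(m,r_\alpha(m))$. An *$\alpha$-trimmed mean* is a minimizer of $D_\alpha(\cdot,P)$. There is always at least one [6, Theorem 3.6].

The number $D_\alpha(m,P)$ is the integral over $(0,\gamma)$ of the quantile function of $\|x-m\|^2$. Hence it is jointly continuous in $(\alpha,m,P)$. Up to the factor $\gamma$, it is the squared distance to a measure of [5].

Given an optimal trim $\tau$ for $m$, let $m^+=\gamma^{-1}\int x\tau\,dP$. Following [16], we call the passage from $m$ to $m^+$ a *concentration step*. Using the same trim along the segment from $m$ to $m^+$, we get
$$D_\alpha(m+t(m^+-m),P)\le D_\alpha(m,P)-\gamma\, t(2-t)\|m^+-m\|^2,\qquad 0\le t\le1. \tag{2.1}$$

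**Definition 2.1.** A point $m$ is *$\alpha$-stable* for $P$ if $m^+=m$ for some optimal trim for $m$.

By (2.1), every local minimizer of $D_\alpha(\cdot,P)$ is stable. In particular, stable points exist. To compare them we use the function
$$G_r(m)=\int\left(r^2-\|x-m\|^2\right)_+dP(x).$$

**Lemma 2.2.** *For all $m$ and $r$ we have $D_\alpha(m,P)\ge\gamma r^2-G_r(m)$. Equality holds if $P[B(m,r)]\le\gamma\le P[\overline B(m,r)]$. In particular, if $r=r_\alpha(m)$ and $G_r(m')<G_r(m)$, then $D_\alpha(m',P)>D_\alpha(m,P)$.*

*Proof.* Every trim satisfies $\int\|x-m\|^2\tau\,dP=\gamma r^2-\int(r^2-\|x-m\|^2)\tau\,dP$. The last integral is at most $G_r(m)$. It equals $G_r(m)$ when $\tau$ lies between the indicators of the two balls. □

The next lemma extends the continuity theorem of [6] to approximately stable points. It is proved in the Appendix.

**Lemma 2.3.** *Let $P_n\to P$ and $\alpha_n\to\alpha\in(0,1)$. Suppose that $\|m_n^+-m_n\|\to0$, where the step is taken for $P_n$ at level $\alpha_n$. Then $\{m_n\}$ is relatively compact in norm, and its limit points are $\alpha$-stable for $P$. If each $m_n$ is an $\alpha_n$-trimmed mean of $P_n$, the limit points are $\alpha$-trimmed means of $P$.*

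## 3. Unimodality and uniqueness

### 3.1. The main theorem

Throughout, $U$ is uniform on $(0,1)$ and independent of the $H$-valued random element $Z$.

**Definition 3.1.** $P$ is *unimodal* with mode $m_0$ if it is the law of $m_0+UZ$ for some $Z$. A *flat segment* is a nondegenerate segment, contained in a line through $m_0$, on which $P$ is a positive multiple of length. $P$ is *strictly unimodal* if it is unimodal and has no flat segment.

For $H=\mathbb R$ this is the usual unimodality, by Khintchine's theorem [7, Chapter 1]. In general it is the unimodality of index one of Olshen and Savage [14]. Applying Khintchine's theorem on each ray gives an equivalent form. If $X$ has law $P$, then, given $X\ne m_0$ and given the direction of $X-m_0$, the distance $\|X-m_0\|$ has a nonincreasing density on $(0,\infty)$.

Strictness is automatic if $P$ gives no mass to lines. It also holds for $m_0+AZ$, where $Z$ is any process and $A$ is an independent amplitude whose density is strictly decreasing on $(0,\infty)$.

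**Theorem 3.2.** (Uniqueness) *Let $P$ be strictly unimodal and let $\alpha\in(0,1)$. Then $P$ has exactly one $\alpha$-stable point. This point is the only $\alpha$-trimmed mean of $P$ and the only local minimizer of $D_\alpha(\cdot,P)$.*

### 3.2. A smoothing theorem

Ibragimov [12] proved that, on the line, convolution with a log-concave density preserves unimodality. Theorem 3.2 comes from a counterpart of this fact in $H$.

**Definition 3.3.** A *profile* is a continuous function $K:[0,\infty)\to[0,\infty)$ which is both convex and log-concave, with $K(0)>0$ and $K(\infty)=0$. Its *weight* $w$ is minus its right derivative.

Given a profile, define
$$G(m)=\int K(\|x-m\|^2)\,dP(x),\qquad F(m)=\int w(\|x-m\|^2)(x-m)\,dP(x).$$

**Theorem 3.4.** (Smoothing) *Let $P$ be strictly unimodal and let $K$ be a profile. Then $G$ has exactly one maximizer, and it is the only point at which $G>0$ and $F=0$.*

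The profile $(r^2-q)_+$ gives $G=G_r$. The profiles $(r^2-q)_+^3$ and $e^{-q/r^2}$ give the biweight and the Welsch M-functionals of location with fixed scale. For every tuning constant, their estimating equations therefore have a single nontrivial root.

### 3.3. Noise and contamination

The freedom in the choice of $K$ allows us to add noise.

**Theorem 3.5.** *Let $Y$ have a strictly unimodal law, and let $N$ be independent of $Y$. Assume one of the following.*

(i) *$H=\mathbb R^d$, and $N$ is centered normal with covariance $\sigma^2I$, where $\sigma>0$.*

(ii) *$H$ is an orthogonal sum $H_1\oplus H_2$ with $H_2\neq\{0\}$, $Y$ takes values in $H_1$, and $N=\sum_jN_je_j$ for an orthonormal basis $\{e_j\}$ of $H_2$. The $N_j$ are independent, with symmetric densities which are strictly decreasing on $[0,\infty)$.*

*Then the conclusions of Theorem 3.2 hold for the law of $Y+N$.*

Linear maps preserve unimodality. Thus (i) covers curves $m_0+AZ$ as above, observed on a grid with independent normal errors of equal variance. In (ii), the choice $H_1=\{0\}$ recovers the uniqueness given by [6, Theorem 4.4].

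For the Welsch functional we can also treat a Gaussian process under any amount of unimodal contamination.

**Proposition 3.6.** *Let $K(q)=e^{-q/r^2}$. The conclusion of Theorem 3.4 holds for $(1-\epsilon)P_0+\epsilon P_1$ whenever $0<\epsilon\le1$, $P_0$ is Gaussian with mean $m_0$, and $P_1$ is strictly unimodal with mode $m_0$.*

The four results of this section are proved in the Appendix.

## 4. Sharpness of the condition

A *cone* is a Borel set invariant under all dilations with center $m_0$ and positive ratio. Conditioning on a cone amounts to selecting curves by the shape of their departure from $m_0$.

**Theorem 4.1.** (Characterization) *For any $P$ and $m_0$, the following are equivalent.*

(a) *$P$ is strictly unimodal with mode $m_0$.*

(b) *For every cone $C$ with $P(C)>0$, every $\epsilon\in[0,1)$ and every $\alpha\in(0,1)$, the law $\epsilon\delta_{m_0}+(1-\epsilon)P(\cdot\mid C)$ has exactly one $\alpha$-stable point.*

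The proof is in the Appendix.

Olshen and Savage call the law of $U^{1/\nu}Z$ *unimodal of index $\nu$*. These classes increase with $\nu$. Densities on $\mathbb R^d$ which decrease along rays have index $d$, so the counterexample in [6] has index two. The threshold for uniqueness is exactly one, at every trimming level.

**Proposition 4.2.** *Let $\dim H\ge2$, $\nu>1$ and $\alpha\in(0,1)$. There is a symmetric law, unimodal of index $\nu$, which has full support, gives no mass to lines, and has more than one $\alpha$-trimmed mean.*

*Proof.* Let $e$ be a unit vector, $\xi$ a random sign and $W$ a centered Gaussian element with full support, with $U,\xi,W$ independent. Let $P_\eta$ be the law of $U^{1/\nu}(\xi e+\eta W)$.

The law $P_0$ lives on a line, and its quantile of order $\frac12+s$ is $Q(s)=\operatorname{sgn}(s)|2s|^{1/\nu}$. Keeping the values of $s$ in $J_t=(t-\gamma/2,t+\gamma/2)$ and centering at their mean has cost
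$$V(t)=\int_{J_t}Q^2-\frac1\gamma\Big(\int_{J_t}Q\Big)^2 .$$
This function is even and $V(0)=D_\alpha(0,P_0)$. With $r=\gamma^{1/\nu}$, we have $V''(0)=8r^2\gamma^{-1}(\nu^{-1}-1)<0$.

Hence $D_\alpha(m,P_0)<D_\alpha(0,P_0)$ for some $m$. The same inequality holds for $P_\eta$ if $\eta>0$ is small. The trimmed means of $P_\eta$ are then nonzero, and by symmetry they come in pairs. □

One could also hope to extend the one dimensional theorem coordinate by coordinate, by removing symmetry from [6, Theorem 4.4]. This fails already in the plane, as we prove in the Appendix.

**Proposition 4.3.** *There are a smooth, positive, strictly unimodal density $f$ on $\mathbb R$ and a level $\alpha\in(0,1)$ such that the law with density $f(x_1)f(x_2)$ has more than one $\alpha$-trimmed mean.*

## 5. Computation of the estimate

Exact minimization of the empirical criterion is expensive. For this reason [6] restricts the search to the observed curves. That method uses all pairwise distances, and its consistency requires the trimmed mean to lie in the support of $P$. When the stable point is unique, neither is needed.

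Fix positive numbers $\eta_n\to0$, and let $P_n$ be the empirical law of $X_1,\dots,X_n$.

1. Choose any initial curve $m=m^{(0)}$, which may depend on the data.
2. Compute $m^+$, the average of the fraction $\gamma$ of the sample closest to $m$.
3. If $\|m^+-m\|\le\eta_n$, return $T_n=m$. Otherwise replace $m$ by $m^+$ and go to step 2.

Each step uses $n$ distances. By (2.1) there are at most $1+D_\alpha(m^{(0)},P_n)/(\gamma\eta_n^2)$ steps.

We use the notion of robustness in [6, Definition 2.2]. It requires the following for almost every sample sequence and every $\epsilon>0$. There are $\delta>0$ and $n_0$ such that, for $n\ge n_0$, the estimate changes by at most $\epsilon$ when a fraction less than $\delta$ of the curves is replaced and the others are moved by less than $\delta$.

**Theorem 5.1.** *Assume that $P$ has exactly one $\alpha$-stable point $m_P$, as in Theorems 3.2 and 3.5. Then the concentration steps for $P$ converge in norm to $m_P$ from every starting point. If $X_1,X_2,\dots$ are i.i.d. with law $P$, then $T_n\to m_P$ almost surely and $\{T_n\}$ is robust, whatever the initial curves.*

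*Proof.* By (2.1), the squared lengths of the steps for $P$ are summable. Lemma 2.3, with the constant sequence $P$, gives the first claim.

The same lemma shows that $T_n\to m_P$ along every sequence of samples of increasing size whose empirical laws converge to $P$. Almost every i.i.d. sequence has this property. If robustness failed at such a sequence, there would be perturbed samples, with $\delta\to0$ and $n\to\infty$, whose estimates stay away from $m_P$. Their empirical laws would still converge to $P$, a contradiction. □

## 6. Appendix

**Proof of Lemma 2.3.** Put $\gamma_n=1-\alpha_n$. By tightness, choose $L$ with $P_n[\|x\|>L]\le\min(\alpha_n,\gamma_n/4)$ for all $n$. Let $Q_n=\tau_nP_n/\gamma_n$, where $\tau_n$ is the trim which defines $m_n^+$.

The trimming radius is at most $\|m_n\|+L$, so $Q_n$ is carried by $\overline B(0,2\|m_n\|+L)$. Therefore
$$\|m_n^+\|\le L+\tfrac14(2\|m_n\|+L),$$
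and $\{m_n\}$ is bounded.

The laws $Q_n$ are thus tight and have uniformly bounded supports. Every subsequence has a further one along which $Q_n\to Q$, and then $\gamma Q\le P$. By Skorohod's representation and bounded convergence, $m_n^+$ converges in norm to the mean $m$ of $Q$, and so does $m_n$. Likewise,
$$\gamma\int\|x-m\|^2dQ=\lim D_{\alpha_n}(m_n,P_n)=D_\alpha(m,P).$$
So $\gamma\,dQ/dP$ is an optimal trim for $m$, and $m$ is stable. The last claim follows from the continuity of $D$. □

From now on $m_0=0$. A segment meets a sphere in at most two points. Hence a unimodal law gives no mass to a sphere, apart from a possible atom at the origin.

Given a profile $K$, let
$$R=\sup\{q:K(q)>0\}\in(0,\infty],\qquad \mathcal B=\{m:\|m\|^2<R\},\qquad \lambda=w/K\ \text{ on }[0,R).$$
On $[0,R)$, convexity makes $w$ positive and nonincreasing, and log-concavity makes $\lambda$ finite and nondecreasing. For $q<q'<R$ it follows that
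$$0\le\lambda(q')-\lambda(q)\le w(q)\big(1/K(q')-1/K(q)\big).$$
Thus $\lambda$ and $w$ are locally Lipschitz on $[0,R)$. If $R<\infty$, then $\lambda(q)\to\infty$ as $q\uparrow R$, because $\log K(q)\to-\infty$.

The function $K$ decays at least exponentially, and so does $w$, since $w(q)\le K(q-1)$. Hence $x\mapsto K(\|x\|^2)$ is Lipschitz. By dominated convergence, $G$ has gradient $2F(m)$ at every $m$ with $P[\|x-m\|^2=R]=0$.

We shall work along the solutions in $\mathcal B$ of
$$\ddot c=2\lambda(\|c\|^2)\,\|\dot c\|^2\,c. \tag{6.1}$$
Up to parametrization, they are the geodesics of the metric $\|dm\|/K(\|m\|^2)$. For $K(q)=(r^2-q)_+$ this is a multiple of the Poincaré metric.

**Lemma 6.1.** *Any two distinct points $m,m'\in\mathcal B$ are joined by a solution of (6.1) which lies in their linear span. Along a nonconstant solution the speed does not vanish and $\|c\|^2$ is strictly convex.*

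*Proof.* Differentiation shows that $K(\|c\|^2)^2\|\dot c\|^2$ is constant. So the speed of a nonconstant solution is bounded below by some $a>0$, and
$$(\|c\|^2)''=2\|\dot c\|^2(1+2\lambda\|c\|^2)\ge2a^2 .$$
The speed is also bounded above while $\|c\|^2$ stays in a compact subset of $[0,R)$. Hence the solution continues until $\|c\|^2$ has left every such subset.

By time reversal we may assume $\|m\|\le\|m'\|=\rho$. If $m$ and $m'$ are linearly dependent, the solution starting at $m$ with velocity $m'-m$ moves monotonically along their line and reaches $m'$.

Otherwise, for a unit vector $v$ in their plane, let $c_v$ start at $m$ with velocity $v$. There is a time $t(v)\ge0$ such that $\|c_v\|<\rho$ on $(0,t(v))$ and $\|c_v\|>\rho$ after $t(v)$. By continuous dependence on initial data, $t(v)$ and $c_v(t(v))$ are continuous in $v$.

The points $c_v(t(v))$ therefore form a connected subset of the circle of radius $\rho$. This subset contains $\pm\rho m/\|m\|$ and is symmetric about the line $\mathbb Rm$. So it is the whole circle. □

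For $m\in\mathcal B$ and $y\in H$, write
$$\lambda_m=\lambda(\|m\|^2),\qquad\psi=w-\lambda_mK,\qquad h=\operatorname{dist}(m,\mathbb Ry),$$
and, with $0/0=0$,
$$\Delta(m,y)=\tfrac12\lambda_mK(\|y-m\|^2)+\int_0^1\frac{h^2\,\psi_+(\|ty-m\|^2)}{\|ty-m\|^2}\,dt\ \ge0 .$$
The next inequality is the central step.

**Lemma 6.2.** *Let $K$ be a smooth positive profile. With $q=\|x-m\|^2$, put*
$$\Lambda(m,x)=w(q)+2qw'(q)-2\lambda_mw(q)\langle m,x-m\rangle .$$
*Then $\int_0^1\Lambda(m,ty)\,dt\ge\Delta(m,y)$ for all $m,y\in H$.*

*Proof.* Let $q_0=\|m\|^2$. Since $\psi=K(\lambda-\lambda_m)$, we have $\psi\le0$ on $[0,q_0]$ and $\psi\ge0$ on $[q_0,\infty)$. The inequality $\lambda'\ge0$ means $w'\ge-\lambda w$. Therefore
$$\psi'=w'+\lambda_mw\ge0\quad\text{on }[0,q_0]. \tag{6.2}$$

If $y=0$, then $\Lambda(m,0)=w(q_0)+2q_0\psi'(q_0)\ge\lambda_mK(q_0)$, which gives the claim.

Now let $y=Tu$ with $T>0$ and $\|u\|=1$. Parametrize the segment $[0,y]$ by $s=\langle x-m,u\rangle$. This variable runs from $s_0=-\langle m,u\rangle$ to $s_1=s_0+T$, and
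$$q=s^2+h^2,\qquad\langle m,x-m\rangle=-s_0s-h^2 . \tag{6.3}$$
Consequently,
$$\Lambda=\frac{d}{ds}\big[s\,w(q)-\lambda_ms_0K(q)\big]+2h^2\psi'(q).$$
The bracket vanishes at $s_0$, by the definition of $\lambda_m$. With $q_1=\|y-m\|^2$ we obtain
$$\int_{s_0}^{s_1}\Lambda\,ds=\big[s_1w(q_1)-\lambda_ms_0K(q_1)\big]+h^2\int_{s_0}^{s_1}2\psi'(q)\,ds. \tag{6.4}$$

The first term equals $s_1\psi(q_1)+\lambda_mTK(q_1)$. If $s_1\le0$ or $s_1\ge|s_0|$, then $s_1\psi(q_1)\ge0$. In the remaining case $0<s_1<-s_0$, so $-s_0>T/2$ and $s_1w(q_1)\ge0$. In all cases the first term is at least $\frac12\lambda_mTK(q_1)$.

In the second term, the range $|s|\le|s_0|$ gives a nonnegative contribution by (6.2), and $\psi_+=0$ there. If $s_1>|s_0|$, integration by parts on the rest of the range gives
$$\int_{|s_0|}^{s_1}2\psi'(q)\,ds=\frac{\psi(q_1)}{s_1}+\int_{|s_0|}^{s_1}\frac{\psi(q)}{s^2}\,ds\ \ge\int_{|s_0|}^{s_1}\frac{\psi_+(q)}{q}\,ds .$$
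The lower boundary term vanishes because $\psi(q_0)=0$. This is also true when $s_0=0$, since then $\psi(q)=O(s^2)$. Dividing (6.4) by $T$ ends the proof. □

**Proposition 6.3.** *If $P$ is strictly unimodal and $K$ is a profile, then $G\circ c$ is strictly concave for every nonconstant solution $c$ of (6.1) in $\mathcal B$.*

*Proof.* We first check that
$$\mathbb E\,\Delta(m,Z)>0\qquad\text{for }m\in\mathcal B\setminus\{0\}. \tag{6.5}$$
Suppose that the expectation is zero. The first term of $\Delta$ forces $R<\infty$ and $\|Z-m\|^2\ge R$ almost surely. The segment $[0,Z]$ then passes through values of $q$ just below $R$, where $\psi>0$. So the second term forces $Z\in\mathbb Rm$. Also $\|Z\|\ge\sqrt R-\|m\|>0$. Hence $P$ has a flat segment next to the origin, which is excluded.

Next we smooth the profile. Extend $K$ to $q<0$ by $K(q)=K(0)-w(0)q$. The extension is convex and log-concave on $\mathbb R$. Let $K_n$ be its convolution with the $N(0,1/n)$ density. By Prékopa's theorem [15], $K_n$ is a smooth positive profile. Denote the associated objects by the subscript $n$.

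We have $K_n\to K$ uniformly, $w_n\to w$ except possibly at $R$, and $\lambda_n\to\lambda$ locally uniformly on $[0,R)$. The functions $w_n$ decay exponentially, uniformly in $n$, so the $F_n$ are uniformly bounded. Each $w_n'$ also decays exponentially, so $G_n$ may be differentiated twice under the integral sign.

Since $w_n'\le0$, the second derivative of $m\mapsto K_n(\|x-m\|^2)$ in the direction $v$ satisfies
$$-2w_n(q)\|v\|^2-4w_n'(q)\langle x-m,v\rangle^2\le-2\|v\|^2\big(w_n(q)+2qw_n'(q)\big).$$
Together with (6.1) and Lemma 6.2, this gives
$$(G_n\circ c)''\le-2\|\dot c\|^2\,\mathbb E\Lambda_n(c,UZ)+\varepsilon_n\le-2\|\dot c\|^2\,\mathbb E\Delta_n(c,Z)+\varepsilon_n,$$
where
$$\varepsilon_n=4\|\dot c\|^2\big(\lambda(\|c\|^2)-\lambda_n(\|c\|^2)\big)\langle c,F_n(c)\rangle$$
tends to zero uniformly on compact time intervals.

Put $g=G\circ c$. Integrate the last inequality against $(\eta-|s-t|)_+$ and apply Fatou's lemma:
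$$2g(t)-g(t-\eta)-g(t+\eta)\ge2\int(\eta-|s-t|)_+\|\dot c(s)\|^2\,\mathbb E\Delta(c(s),Z)\,ds .$$
By Lemma 6.1, $c$ visits the origin at most once. So the right side is positive by (6.5). Since $g$ is continuous, it is strictly concave. □

**Lemma 6.4.** *If $P$ is strictly unimodal and $m\notin\mathcal B$, then $\langle m,F(m)\rangle\le0$. The inequality is strict when $G(m)>0$.*

*Proof.* Here $K(\|m\|^2)=w(\|m\|^2)=0$, so the event $Z=0$ contributes nothing. For a segment $[0,y]$ with $y\neq0$, (6.3) gives
$$\int_{s_0}^{s_1}w(q)\langle m,x-m\rangle\,ds=\tfrac12s_0K(q_1)-h^2\int_{s_0}^{s_1}w(q)\,ds .$$
If $K(q_1)>0$, then $|s_1|<|s_0|$, and so $s_0<0$. Thus both terms are nonpositive.

Suppose that $\langle m,F(m)\rangle=0$. Then, almost surely, $Z$ lies outside $B(m,\sqrt R)$, and $[0,Z]$ meets this ball only if $Z\in\mathbb Rm$. So the restriction of $P$ to the ball is a multiple of length on the diameter contained in $\mathbb Rm$. By strictness the multiple is zero, and $G(m)=0$. □

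**Proof of Theorem 3.4.** The function $G$ is not identically zero and vanishes at infinity. It is weakly sequentially upper semicontinuous by Fatou's lemma. Hence it has a maximizer $m$.

If $m\notin\mathcal B$, move $m$ slightly towards the origin. By Lemma 6.4 the contribution of $H\setminus\{0\}$ to $G$ increases strictly, while that of the origin does not decrease. Therefore $m\in\mathcal B$, and then $F(m)=0$.

Conversely, let $G(m)>0$ and $F(m)=0$. Lemma 6.4 gives $m\in\mathcal B$. By Proposition 6.3, $G$ decreases strictly along every nonconstant solution of (6.1) starting at $m$. By Lemma 6.1, $G(m')<G(m)$ for all other $m'\in\mathcal B$.

Now let $\|m'\|^2=R$, and fix $\rho\in(\|m\|,\sqrt R)$. Let $M$ be the maximum of $G$ over the points of norm $\rho$ in the span of $m$ and $m'$. By compactness, $M<G(m)$. For $t<1$ close to $1$, the solution joining $m$ to $tm'$ passes through one of these points. Hence $G(tm')\le M$, and by continuity $G(m')\le M$.

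Finally, outside $\mathcal B$ the function $G$ is nonincreasing along rays, by Lemma 6.4. Thus $m$ is the only maximizer. □

**Proof of Theorem 3.2.** It suffices to prove that a stable point $m$ satisfies $D_\alpha(m,P)<D_\alpha(m',P)$ for all $m'\ne m$. Let $r=r_\alpha(m)$.

If $r=0$, then $m$ is an atom of mass at least $\gamma$. Only the origin can be an atom. So $D_\alpha(\cdot,P)$ vanishes at $m$ and nowhere else.

If $r>0$, take $K(q)=(r^2-q)_+$. Stability reads $F(m)=\theta m$. Here $\theta\ge0$ is the mass kept at the origin if $\|m\|=r$, and $\theta=0$ otherwise.

Suppose that $\|m\|\ge r$. The first part of Lemma 6.4 gives $\theta=0$. Then $P[B(m,r)]=\gamma$, so $G(m)>0$ and $F(m)=0$, contrary to the second part. Hence $\|m\|<r$, $F(m)=0$ and $G(m)>0$. By Theorem 3.4, $m$ is the only maximizer of $G_r$, and Lemma 2.2 applies. □

**Proof of Theorem 3.5.** In case (i) put $H_1=H$. Conditioning on $Y$ and on all coordinates of $N$ but one shows that the law of $Y+N$ gives no mass to spheres. So a stable point $m$ has $r=r_\alpha(m)>0$, $G_r(m)>0$ and $\nabla G_r(m)=0$.

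In case (ii), let $m_j=\langle m,e_j\rangle$. Given everything except $N_j$, the event $Y+N\in B(m,r)$ says that $N_j$ belongs to an interval centered at $m_j$. If $m_j\ne0$ and this interval is nonempty, the integral of $N_j-m_j$ over it has sign strictly opposite to that of $m_j$. Stability therefore forces $m\in H_1$.

For $x\in H_1$, the expectation $\mathbb E(r^2-\|x+N\|^2)_+$ depends only on $\|x\|$. Call it $K(\|x\|^2)$. Then $G_r(m')=\mathbb EK(\|Y-m'\|^2)$ for $m'\in H_1$. We claim that $w=-K'$ is continuous, nonincreasing and log-concave.

Given the claim, $K(q)=\int_q^\infty w$ is a profile. Theorem 3.4, applied to $Y$, shows that $m$ is the only maximizer of $G_r$ on $H_1$. By Lemma 2.2, each stable point has a strictly smaller criterion than any other stable point. So there is only one.

To prove the claim in case (ii), note that $w(q)=\Pr[\|N\|^2\le r^2-q]$. The distribution function of each $N_j^2$ is concave on $[0,\infty)$, hence log-concave. Log-concavity of distribution functions is preserved by convolution. (After a change of sign, this is the closure of the increasing hazard rate class [3].) It is also preserved by pointwise limits. Continuity holds because $\|N\|$ has no atoms.

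In case (i), put $t=q/(2\sigma^2)$. The Poisson representation of the noncentral chi-square law gives
$$K(q)=\sum_{j\ge0}e^{-t}\frac{t^j}{j!}a_j,\qquad a_j=\mathbb E(r^2-\sigma^2\chi^2_{d+2j})_+ .$$
Since $\sigma^2\chi_2^2$ is exponential with mean $2\sigma^2$, we have $a_j-a_{j+1}=2\sigma^2b_j$, where $b_j=\Pr[\sigma^2\chi^2_{d+2+2j}\le r^2]$. Thus $w(q)=\sum_je^{-t}t^jb_j/j!$.

The remaining facts are known (see [8]), but the argument is short. With $z=r^2/(2\sigma^2)$, the $b_j$ are the tail sums of the log-concave sequence $e^{-z}z^{d/2+1+i}/\Gamma(d/2+2+i)$. So $b_{j+1}/b_j$ is at most one and is nonincreasing. The derivative of $\log w$ with respect to $t$ is the mean of $b_{j+1}/b_j-1$ under probabilities proportional to $b_jt^j/j!$. These increase stochastically with $t$. Hence that derivative is nonpositive and nonincreasing. □

**Proof of Proposition 3.6.** Rescale so that $r=1$. Then $\lambda=1$ and $\mathcal B=H$. If $\Sigma$ is the covariance operator of $P_0$, the contribution of $P_0$ to $G(m)$ is a nonnegative multiple of $e^{-\langle Sm,m\rangle}$, where $S=(I+2\Sigma)^{-1}$.

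Let $c$ solve (6.1) and put $\phi=\langle Sc,c\rangle$. Since $0\le S\le I$,
$$(\phi')^2\le4\|\dot c\|^2\langle Sc,c\rangle\le\phi'' .$$
So $e^{-\phi}$ is concave. By Proposition 6.3 for $P_1$, the function $G$ of the mixture is strictly concave along nonconstant solutions. The proof of Theorem 3.4 now applies. □

**Proof of Theorem 4.1.** Conditioning $UZ$ on a cone, or adding mass at the origin, amounts to doing the same to $Z$. Neither operation creates flat segments. So (a) implies (b), by Theorem 3.2.

If $P$ has a flat segment, condition on a ray which contains part of it and take $\gamma$ small. There is then a continuum of stable points, and (b) fails.

It remains to treat a law $P$ which is not unimodal with mode $0$. Let $\mu_u$ be the conditional law of $\|X\|$ given $X/\|X\|=u$. With positive probability, its distribution function is not concave on $(0,\infty)$. So the support of the random pair $(u,\mu_u)$ contains a point $(e,\mu)$ such that the distribution function of $\mu$ is not concave.

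Let $C_n$ be the cone of those directions $u$ for which $(u,\mu_u)$ is within $1/n$ of $(e,\mu)$, using the Prohorov metric in the second coordinate. Put
$$P_n=\tfrac12\delta_0+\tfrac12P(\cdot\mid C_n),\qquad \mu'=\tfrac12\delta_0+\tfrac12\mu .$$
Then $P_n$ converges to the image of $\mu'$ under $t\mapsto te$.

Consider the functions $G_r$ of the real law $\mu'$. On $[r,\infty)$, $G_r$ is proportional to the density of $\mu$ smoothed by a kernel of bandwidth $r$. If it were nonincreasing there for every $r$, letting $r\to0$ would show that $\mu$ has a concave distribution function. So there are $0<r\le a<b$ with $G_r(a)<G_r(b)$. Take $\gamma=\mu'(b-r,b+r)\in(0,\frac12]$. By Lemma 2.2, $D_\alpha(b,\mu')<D_\alpha(a,\mu')$.

Let $\mu_n'$ be the law of $\|x\|$ under $P_n$. For $\|m\|=a$ we have $\|x-m\|\ge|\,\|x\|-a|$. Hence, for large $n$,
$$\inf_{\|m\|=a}D_\alpha(m,P_n)\ge D_\alpha(a,\mu_n')>D_\alpha(be,P_n).$$

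Fix such an $n$ and run the concentration steps for $P_n$ from $be$. By (2.1), the polygonal path through the iterates never meets the sphere $\|m\|=a$, and its steps tend to zero. Lemma 2.3 provides a stable point of norm at least $a$. The origin is stable too, since it has mass $\frac12\ge\gamma$. So (b) fails. □

**Proof of Proposition 4.3.** Let $\mu_p$ be the mixture of $\delta_0$, with weight $p$, and the uniform law on $[0,1]$. Put $P^p=\mu_p\otimes\mu_p$ and
$$B_m=B(m,\|m\|)=\{x:\|x\|^2<2\langle x,m\rangle\}.$$
The function $m\mapsto P^p(B_m)$ is continuous. We show that, over the trimmed means, $P^p(B_m)-\gamma$ changes sign without vanishing.

For $p=0$ and $\gamma=1/10$, the trimmed means are the centers of the discs of area $1/10$ contained in the unit square. They all satisfy $P^0(B_m)>1/10$. By Lemma 2.3 we can fix $p\in(0,1/10]$ such that $P^p(B_m)>\gamma$ for all trimmed means of $P^p$ at $\gamma=1/10$. At $\gamma=p^2$ the only trimmed mean is $0$, and $P^p(B_0)=0<\gamma$.

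Suppose now that $m$ is a trimmed mean of $P^p$ and that $P^p(B_m)=\gamma\in[p^2,1/10]$. The point $m$ is the mean of $P^p$ restricted to $B_m$, and it lies in the square. If $\|m\|\ge1/2$, then $B_m$ contains a quarter disc of radius $1/2$ inside the square. This has mass at least $0.81\pi/16>1/10$. Hence $\|m\|<1/2$, and $B_m$ does not reach the two far sides of the square.

For $t\le1$ close to $1$, keep the set $tB_m$ and complete the mass $\gamma$ with part of the atom at the origin. Let $m_t$ be the mean of this trim and $V(t)$ its cost about $m_t$. On $B_m$, the law $P^p$ is the sum of two measures, homogeneous of degrees one and two. Therefore
$$V(t)=c_1t^3+c_2t^4-\gamma^{-1}\|t^2b_1+t^3b_2\|^2,$$
where $c_1,c_2$ are constants and $b_1,b_2$ are vectors in the positive quadrant. Thus $V(t)/t^3$ is concave. Since $V(1)>0$, the function $\log V$ is strictly concave near $1$.

On the other hand,
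$$V(t)-V(1)=\int_{B_m\setminus tB_m}\big(2\langle x,m\rangle-\|x\|^2\big)\,dP^p-\gamma\|m_t-m\|^2 .$$
The mass of $B_m\setminus tB_m$, the integrand on it, and $\|m_t-m\|$ are all $O(1-t)$. So $V'(1)=0$, and hence $V(t)<V(1)$ for $t<1$ close to $1$. This contradicts the optimality of $m$.

Finally, let $f_n$ be the density of $\mu_p*N(0,1/n)$. It is positive and analytic, and it is unimodal by Ibragimov's theorem. So it is strictly unimodal. Suppose that, for every $n$, the law $f_n\otimes f_n$ had a unique trimmed mean $m_n(\gamma)$ for each $\gamma\in[p^2,1/10]$.

By Lemma 2.3, $m_n(\cdot)$ would be continuous. By the same lemma, for large $n$ the function $P^p(B_{m_n(\gamma)})-\gamma$ would have opposite signs at the two endpoints. It would then vanish at some $\gamma_n$. A limit point of $(\gamma_n,m_n(\gamma_n))$ would give a trimmed mean of $P^p$ with $P^p(B_m)=\gamma$, which we have excluded. □
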